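\documentclass{article}
\usepackage{parskip}
\usepackage[margin=70pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\operatorname{E}}
\newcommand{\HH}{\mathbb H}
\newcommand{\LL}{\mathcal L}
\newcommand{\NN}{\mathcal N}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{prp}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Markov property for a sequence of random processes with space varying long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask whether the sequence of random processes $X_k(t)=\sum_{j\ge0}(j+1)^{-d(t)}\varepsilon_{k-j}(t)$, with $\inf d>1/2$, can be a Markov chain in $L^2(\mu)$ in spite of its long memory. It is Markov of order $p$ in the wide sense exactly when $p$ consecutive processes linearly determine all past innovations, and it is then Markov in the usual sense as well. For any mean square continuous innovations on $[0,1]$, the order is one for a generic continuous $d$. For Wiener innovations and continuous $d$, the order is infinite if $d$ lies in the Sobolev space $W^{1,2}$ of some interval, and one otherwise. For innovations of rank $r$ and $d$ with null level sets, the order is at most $r$, and this bound is attained. For increasing affine $d$ and spatially stationary innovations with a unimodal spectral density, a logarithmic integral gives the exact number of innovations that a single process determines linearly.
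\end{abstract}

\section{Introduction}

There are two common ways to measure the memory of a stationary sequence $\{Y_k\}$. The sequence has long memory if its autocovariances are not absolutely summable, and it is a Markov chain of order $p$ if its future depends on its past only through the last $p$ values. For a real, purely non-deterministic Gaussian sequence these properties exclude each other, because the second forces the autocovariances to decay exponentially. An account of long memory can be found in Giraitis, Koul and Surgailis~\cite{gks}.

Characiejus and Ra\v ckauskas~\cite{cr13} introduced the sequence of random processes
\begin{equation}\label{eq:X}
X_k(t):=\sum_{j=1}^\infty j^{-d(t)}\varepsilon_{k+1-j}(t),\qquad k\in\mathbb Z,\quad t\in S,
\end{equation}
where the innovations $\varepsilon_k$ are independent and identically distributed centred processes on a measure space $(S,\mathcal S,\mu)$. The real sequence $\{X_k(t)\}$, unless it is zero, has long memory when $1/2<d(t)\le1$. They proved a central limit theorem in $L^2(\mu)$ with a normalization that depends on $t$, and later its functional version~\cite{cr14}. D\"uker~\cite{duker} replaced $d$ by a normal operator. Durand and Roueff~\cite{dr} constructed the related fractionally integrated processes and derived their best predictor given the infinite past.

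We investigate whether the infinite past is needed. Can the sequence \eqref{eq:X} be a Markov chain of finite order? An example shows that it can. If $\varepsilon_k(t)=\xi_k$ does not depend on $t$, then $X_0(t)$ is the Dirichlet series $\sum_j\xi_{1-j}j^{-s}$ evaluated at $s=d(t)$. When the values of $d$ fill an interval, the single path $X_0$ determines this series, and hence all of $\xi_0,\xi_{-1},\dots$. So $\{X_k\}$ is a Markov chain, even if it has long memory at every point. The variation of the memory in space is essential: we shall see that the order, defined through linear prediction, is infinite whenever $d$ takes finitely many values.

In general the coefficients of the Dirichlet series move with $t$ as well, and the question becomes whether their variation can imitate that of $d$. We assume that $\inf d>1/2$. For arbitrary mean square continuous innovations on $[0,1]$, we show that the order is one for a generic continuous $d$. We then give necessary and sufficient conditions for a finite order in three classes of models:
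\begin{itemize}
\item innovations of Sobolev smoothness, such as the Wiener processes simulated in~\cite{cr13}, where the order is one or infinite;
\item innovations of finite rank $r$, where the largest finite order is $r$;
\item spatially stationary innovations with a unimodal spectral density, and increasing affine $d$. Here we also find which innovations are linearly determined by $X_0$. Their number can be any of $0,1,2,\dots,\infty$.
\end{itemize}

Two lines of earlier work are close to this one. Granger~\cite{granger} and Carmona and Coutin~\cite{cc} represent long memory processes as functionals of infinite-dimensional Markov processes. There each coordinate is Markov and long memory is produced by aggregation, whereas here no non-zero coordinate is autoregressive of finite order and the Markov property is produced by observing the coordinates together. Anderson and Deistler~\cite{ad} showed that vector ARMA processes with fewer innovations than coordinates are generically finite autoregressions (see also \cite[Section~3.3]{lda}). That result concerns rational transfer functions and finite rank, so it excludes long memory. We know of no earlier result on the Markov order of \eqref{eq:X}.

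Section~\ref{sec:prelim} reduces the question to a system of linear equations. Section~\ref{sec:markov} treats generic $d$ and the first two classes, and Section~\ref{sec:stat} treats the third.

\section{Some preliminaries}\label{sec:prelim}

Throughout, $\mu$ is $\sigma$-finite, $L^2(\mu)$ is separable, and $d$ is a measurable function with $d_*:=\inf d>1/2$. The processes $\varepsilon_k$ are measurable, centred, independent and identically distributed. We write
\[
\sigma^2(t):=\E\varepsilon_0^2(t),\qquad \rho^2(t,t'):=\E[\varepsilon_0(t)-\varepsilon_0(t')]^2,
\]
and assume that $\sigma^2$ is finite and $0<\int_S\sigma^2\,\dd\mu<\infty$. Then $X_k$ is a square integrable random element of $L^2(\mu)$. The letter $C$ denotes constants that may change from line to line.

For square integrable random elements $Y,Y',\dots$ of $L^2(\mu)$, let $\LL(Y,Y',\dots)$ be the closed linear span in $L^2(P)$ of the variables $\langle Y,g\rangle,\langle Y',g\rangle,\dots$, where $g\in L^2(\mu)$. A variable $\xi$ is orthogonal to $\LL(Y)$ if and only if $\E[\xi Y(t)]=0$ for almost every $t$.

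We say that $\{X_k\}$ is \emph{Markov of order $p$ in the wide sense} if, for all $n\ge1$ and $g\in L^2(\mu)$, the projection of $\langle X_n,g\rangle$ onto $\LL(X_k:k\le0)$ lies in $\LL(X_0,\dots,X_{1-p})$. The \emph{order} $p_*$ is the least such $p\ge1$, and $p_*:=\infty$ if there is none.

Let $\HH$ be the reproducing kernel Hilbert space of $\varepsilon_0$. It consists of the functions $h(t)=\E[\xi\varepsilon_0(t)]$, $\xi\in\LL(\varepsilon_0)$, with $\|h\|_\HH^2=\E\xi^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rkhs}
|h(t)|\le\sigma(t)\|h\|_\HH,\qquad |h(t)-h(t')|\le\rho(t,t')\|h\|_\HH.
\end{equation}
The space $\mathcal E:=\LL(\varepsilon_k:k\le0)$ is the orthogonal sum of the spaces $\LL(\varepsilon_k)$, $k\le0$. Hence the map $\xi\mapsto(h_j)_{j\ge1}$, where $h_j(t):=\E[\xi\varepsilon_{1-j}(t)]$, is an isometry of $\mathcal E$ onto $\ell^2(\HH)$. For $m,n\ge0$,
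\begin{equation}\label{eq:dual}
\E[\xi X_{-m}(t)]=\sum_{j>m}(j-m)^{-d(t)}h_j(t),\qquad \E[\xi X_n(t)]=\sum_{j\ge1}(j+n)^{-d(t)}h_j(t).
\end{equation}
So the orthogonal complement of $\LL(X_0,\dots,X_{1-p})$ in $\mathcal E$ corresponds to
\[
\NN_p:=\Big\{(h_j)\in\ell^2(\HH):\ \sum_{j>m}(j-m)^{-d}h_j=0\ \text{almost everywhere for }0\le m<p\Big\}.
\]

\begin{prp}\label{prp:equiv}
The following are equivalent:
\begin{enumerate}[(a)]
\item $p_*\le p$;
\item $\LL(X_0,\dots,X_{1-p})=\mathcal E$;
\item $\NN_p=\{0\}$.
\end{enumerate}
They imply that $\{X_k\}$ is a Markov chain of order $p$ in the usual sense. The converse holds if the innovations are Gaussian.
\end{prp}

\begin{proof}
We have just seen that (b) and (c) are equivalent, and (b) implies (a) because $\LL(X_k:k\le0)\subset\mathcal E$.

For $s>1/2$, define a probability measure on $(0,1)$ by $\omega_s(\dd x):=\Gamma(s)^{-1}(-\ln x)^{s-1}\dd x$. Its moments are $\int x^j\omega_s(\dd x)=(j+1)^{-s}$. The function
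\[
\sum_{j\ge0}(j+1)^{-s}z^j=\int\frac{\omega_s(\dd x)}{1-xz}
\]
lies in the Hardy space $H^2$ of the disc and has positive real part, so it is outer. By Beurling's theorem, its polynomial multiples are dense in $H^2$ (see~\cite{duren}). Thus a sequence $(a_j)\in\ell^2$ with $\sum_{j>m}(j-m)^{-s}a_j=0$ for all $m\ge0$ is zero. Taking $s=d(t)$ and $a_j=h_j(t)$ in \eqref{eq:dual}, we obtain $\LL(X_k:k\le0)=\mathcal E$.

Assume (a), and let $\xi\in\mathcal E$ correspond to $(h_j)\in\NN_p$. Then $\xi$ is orthogonal to $\LL(X_n)$ for every $n\ge1$. By \eqref{eq:dual}, for almost every $t$,
\[
\int x^{n-1}\Big(\sum_{j\ge1}h_j(t)x^j\Big)\omega_{d(t)}(\dd x)=0,\qquad n\ge1.
\]
The power series is integrable since $\sum_j|h_j(t)|(j+1)^{-d(t)}<\infty$. A finite signed measure on $(0,1)$ with zero moments is zero. So the power series vanishes, which gives (c).

Under (b), the processes $X_0,\dots,X_{1-p}$ generate the $\sigma$-algebra of the whole past, up to null sets. By stationarity this gives the Markov property. For Gaussian innovations, projections are conditional expectations, so the Markov property implies (a).
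\end{proof}

\begin{remark}
If $p_*=1$, then the partial sum in the central limit theorem of~\cite{cr13} determines each of its summands: $\LL(X_1+\dots+X_n)=\LL(\varepsilon_k:k\le n)$. Indeed, if $\xi\in\mathcal E$ is orthogonal to $\LL(X_0+\dots+X_{1-n})$, then $(h_j+\dots+h_{j+n-1})_{j\ge1}\in\NN_1$ by \eqref{eq:dual}. So $(h_j)$ is periodic and square summable, hence zero.
\end{remark}

Next we establish a criterion of Wronskian type for shifted Dirichlet series. As in the proof for power series (see Bostan and Dumas~\cite{bd}), one works with series of distinct orders and identifies the leading term. Here that step is a matching problem.

\begin{prp}\label{prp:det}
Let $1\le j_1<\dots<j_q$ be integers. For $1\le i\le q$, let $(a_{ij})_{j\ge1}\in\ell^2$ satisfy $a_{ij}=0$ for $j<j_i$ and $a_{ij_i}=1$. Put
\[
\Delta(s):=\det\Big(\sum_{j>m}a_{ij}(j-m)^{-s}\Big)_{1\le i\le q,\ 0\le m<q},\qquad \re s>1/2.
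\]
Then $\Delta(s)\sim\pm n_0^{-s}$ as $s\to+\infty$ for some integer $n_0\ge1$. In particular, $\Delta$ has finitely many zeros in $[d_*,\infty)$.
\end{prp}

\begin{proof}
A \emph{matching} is an injective map $k:\{0,\dots,q-1\}\to\mathbb N$ with $k(m)>m$ for all $m$. Its \emph{cost} is $\Pi(k):=\prod_m(k(m)-m)$. Multilinearity gives the absolutely convergent expansion
\[
\Delta(s)=\sum_k\det(a_{i,k(m)})\,\Pi(k)^{-s}
\]
over all matchings. Let $k_1<\dots<k_q$ be the values of $k$. If $k_l<j_l$ for some $l$, then the matrix $(a_{i,k(m)})$ has a zero block of size $(q-l+1)\times l$, and its determinant vanishes. Call $k$ \emph{admissible} if $k_l\ge j_l$ for all $l$. Matchings with range $R:=\{j_1,\dots,j_q\}$ exist, and their determinant is $\pm1$. It therefore suffices to show that the admissible matching of least cost is unique and has range $R$.

Let $k$ be admissible and of least cost. Suppose that its range is not $R$. Take the least $l$ with $k_l>j_l$, and let $k(m)=k_l$. The number $k_l-1$ is not a value of $k$, and replacing $k_l$ by $k_l-1$ in the range preserves admissibility. If $k_l>m+1$, setting $k(m):=k_l-1$ lowers the cost. If $k_l=m+1$, then $m\ge1$ and $c:=k(m-1)>m+1$. Setting $k(m-1):=m$ and $k(m):=c$ replaces the factor $c-m+1$ by $c-m$, which again lowers the cost. So the range is $R$.

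If $m<m'<k(m)<k(m')$, then exchanging $k(m)$ and $k(m')$ lowers the cost, because
\[
(k(m)-m)(k(m')-m')-(k(m')-m)(k(m)-m')=(m'-m)(k(m')-k(m))>0.
\]
Hence $k(m')$ is the least element of $R\setminus\{k(m'+1),\dots,k(q-1)\}$ that exceeds $m'$. This determines $k(q-1),\dots,k(0)$ in turn. The last assertion follows since $\Delta$ is analytic.
\end{proof}

\section{The Markov property}\label{sec:markov}

When $S=[0,1]$ in this section, $\mu$ is Lebesgue measure and an \emph{interval} $J$ is a non-degenerate compact subinterval of $(0,1)$. Let $W^\alpha=W^{\alpha,2}$ denote the Sobolev space of order $\alpha>1/2$. A mean square continuous process $\varepsilon_0$ on $[0,1]$ has \emph{smoothness} $\alpha$ if $\HH$ contains all functions in $W^\alpha$ with compact support in $(0,1)$, and every element of $\HH$ belongs to $W^\alpha(J)$ for every interval $J$. The Wiener process, the Brownian bridge and the Ornstein--Uhlenbeck process have smoothness $1$. A stationary process whose spectral density is comparable to $(1+\lambda^2)^{-\alpha}$ has smoothness $\alpha$.

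\begin{prp}\label{prp:main}
\begin{enumerate}[(i)]
\item Suppose that $S=[0,1]$, $\varepsilon_0$ is mean square continuous and $d$ is continuous. Then $p_*=1$ unless there are an interval $J$ and a constant $C$ such that
\begin{equation}\label{eq:lip}
|d(t)-d(t')|\le C\rho(t,t'),\qquad t,t'\in J.
\end{equation}
In particular, for each such $\varepsilon_0$, we have $p_*=1$ for all $d$ in a dense $G_\delta$ subset of $C([0,1],(1/2,\infty))$.

\item Suppose that $S=[0,1]$ and $\varepsilon_0$ has smoothness $\alpha>1/2$. Then $p_*\in\{1,\infty\}$, and $p_*=\infty$ if and only if there are an interval $J$, an integer $n\ge1$ and $u_0,\dots,u_{n-1}\in W^\alpha(J)$ such that
\begin{equation}\label{eq:alg}
d^n+u_{n-1}d^{n-1}+\dots+u_0=0\quad\text{almost everywhere on }J.
\end{equation}
If $d$ is continuous, then $p_*=\infty$ if and only if $d\in W^\alpha(J)$ for some interval $J$.

\item Let $S$ be arbitrary. If some non-zero $h\in\HH$ vanishes almost everywhere outside finitely many level sets of $d$, then $p_*=\infty$. If there is no such $h$ and $\dim\HH=r<\infty$, then $p_*\le r$. If all level sets of $d$ are null, then for every $r\ge1$ there are Gaussian innovations with $\dim\HH=p_*=r$.
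\end{enumerate}
\end{prp}

\begin{remark}
Let $S=[0,1]$ and $d=0.6+0.1\,\theta$, where $\theta$ is an increasing homeomorphism of $[0,1]$. Innovations of rank $r$ give $p_*\le r$ for every $\theta$. Wiener innovations give $p_*=\infty$ for $\theta(t)=t$, and $p_*=1$ if $\theta$ is singular, as Minkowski's question mark function is. All these sequences satisfy the central limit theorem of~\cite{cr13}.
\end{remark}

\begin{remark}
The innovations are recovered as mean square limits of linear functionals of the observed paths. We do not assert that the recovery is continuous on $L^2(\mu)$. For non-Gaussian innovations, $p_*=\infty$ is a statement about linear prediction only.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prp:main}]
For parts (i) and (ii), the idea is that a non-zero element of $\NN_1$ is an implicit equation for $d$, so that $d$ inherits the regularity of $\HH$. The steps are the following:
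\begin{enumerate}[(a)]
\item we localize this equation;
\item we solve it by a contour integral and obtain (i);
\item we read the same integral in a Banach algebra and obtain (ii);
\item we deduce (iii) from Proposition~\ref{prp:det}.
\end{enumerate}

\emph{Step (a).} Let $S=[0,1]$ and let $\varepsilon_0$ be mean square continuous. Given a non-zero $(h_j)\in\NN_1$, put
\[
F(t,s):=\sum_{j\ge1}h_j(t)j^{-s},\qquad \re s>1/2.
\]
Then $F(t,d(t))=0$ almost everywhere. By \eqref{eq:rkhs}, the functions $h_j$, $F$ and $\partial_sF$ are continuous, and
\begin{equation}\label{eq:Flip}
|F(t,s)-F(t',s)|+|\partial_sF(t,s)-\partial_sF(t',s)|\le C\rho(t,t')
\end{equation}
uniformly for $s$ in a compact set.

\begin{prp}\label{prp:local}
There are an interval $J$, an integer $n\ge1$ and a simple closed contour $\gamma$ in $\{\re s>1/2\}$ with the following properties. For every $t\in J$, the function $F(t,\cdot)$ has no zeros on $\gamma$ and exactly $n$ zeros inside it, counted with multiplicity. For almost every $t\in J$, one of them is $d(t)$. If $d$ is continuous, one can arrange that all $n$ zeros equal $d(t)$ for every $t\in J$.
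\end{prp}

\begin{proof}
Let $l$ be the least index with $h_l\ne0$. Choose an open set $U\subset(0,1)$, $U\ne\emptyset$, on which $|h_l|$ is bounded away from zero. For real $s$,
\[
|l^sF(t,s)-h_l(t)|\le C\Big(\sum_{j>l}(l/j)^{2s}\Big)^{1/2}\to0\quad\text{as}\quad s\to\infty.
\]
So there is $M>d_*$ such that $F(t,s)\ne0$ for $t\in U$ and $s>M$. It follows that $d(t)\in[d_*,M]$ for almost every $t\in U$. Fix $t_0\in U$, and let $\gamma$ surround $[d_*,M]$ and avoid the zeros of $F(t_0,\cdot)$. By Rouch\'e's theorem, any sufficiently small interval $J\subset U$ around $t_0$ will do.

If $d$ is continuous, then $d(t)$ is a zero of $F(t,\cdot)$ of finite multiplicity for every $t\in U$. Choose $t_0\in U$ where this multiplicity takes its least value $n$. Let $\gamma$ bound a closed disc centred at $d(t_0)$ that contains no other zero of $F(t_0,\cdot)$. For $t$ near $t_0$ there are exactly $n$ zeros inside $\gamma$ and none on it. The point $d(t)$ lies inside $\gamma$ and has multiplicity at least $n$, so it accounts for all of them.
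\end{proof}

The power sums of the $n$ zeros are
\begin{equation}\label{eq:Z}
Z_k(t):=\frac1{2\pi\ii}\oint_\gamma s^k\,\frac{\partial_sF(t,s)}{F(t,s)}\,\dd s,\qquad t\in J,\quad k\ge1.
\end{equation}
For continuous $d$ we thus have $d=Z_1/n$ on $J$.

\emph{Step (b).} Under the assumptions of (i), suppose that $p_*>1$. Then $\NN_1\ne\{0\}$, and step (a) applies. On $J\times\gamma$, the function $|F|$ is bounded below and $\partial_sF$ is bounded. Hence \eqref{eq:Flip} and \eqref{eq:Z} give \eqref{eq:lip}.

For fixed $J$ and $C$, the set of functions $d$ satisfying \eqref{eq:lip} is closed. To see that its interior is empty, take $d$ in the set and $\eta>0$. Choose distinct $t,t'\in J$ with $2C\rho(t,t')<\eta$. Add to $d$ a continuous function with values in $[0,\eta]$ that equals $\eta$ at $t$ and $0$ at $t'$. The sum violates \eqref{eq:lip}. It is enough to consider integers $C$ and intervals with rational endpoints, so Baire's theorem completes the proof of (i).

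\emph{Step (c).} Since $\alpha>1/2$, the complex space $A:=W^\alpha(J)$ is, under an equivalent norm, a unital Banach algebra of continuous functions. Polynomials are dense in $A$, and $t-z$ is invertible for $z\notin J$. So every character of $A$ is evaluation at a point of $J$, and every element without zeros is invertible. The argument below is a form of the implicit function theorem for such algebras, which goes back to Arens and Calder\'on~\cite{ac}.

Suppose that $\NN_1\ne\{0\}$, and take $J$ and $\gamma$ from Proposition~\ref{prp:local}. Restriction from $\HH$ to $A$ is bounded by the closed graph theorem. Thus $\sum_j\|h_j\|_A^2<\infty$, and $s\mapsto F(\cdot,s)$ is an analytic $A$-valued function. Its values on $\gamma$ are invertible, and inversion in $A$ is continuous. Therefore the integral \eqref{eq:Z} converges in $A$, and $Z_k\in A$. By Newton's identities, the monic polynomial with the $n$ zeros as roots has coefficients in $A$. Taking their real parts gives \eqref{eq:alg}. If $d$ is continuous, then $d=Z_1/n\in W^\alpha(J)$.

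Conversely, assume \eqref{eq:alg}, which for $n=1$ covers the case $d\in W^\alpha(J)$. Fix $p\ge1$; we show that $\NN_p\ne\{0\}$. The companion matrix $B$ of the polynomial in \eqref{eq:alg} has entries in $W^\alpha(J)$, and $Bv=dv$ almost everywhere for $v:=(1,d,\dots,d^{n-1})^{\mathrm T}$. The first row of the identity $\exp(-B\ln j)v=j^{-d}v$ reads
\[
j^{-d}=\sum_{l=0}^{n-1}c_{j,l}\,d^l,\qquad c_{j,l}\in W^\alpha(J),
\]
with $c_{1,0}=1$. Put $N:=pn+1$, and consider the $pn$ equations
\begin{equation}\label{eq:sys}
\sum_{j=m+1}^Nc_{j-m,l}\,y_j=0,\qquad 0\le m<p,\quad 0\le l<n,
\end{equation}
in the unknowns $y_1,\dots,y_N\in W^\alpha(J)$.

Choose a minor of this system that is not identically zero and has the largest possible size $k$. Since $k<N$, we can adjoin one more column to it. Take the signed maximal minors of the resulting $k\times(k+1)$ matrix as the corresponding $y_j$, and set the other unknowns equal to zero. The left side of each equation is then a determinant of size $k+1$, which vanishes by maximality or because it has a repeated row. So \eqref{eq:sys} has a non-zero solution.

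Let $\chi$ be a smooth function supported in the interior of $J$ such that $\chi y_j\ne0$ for some $j$. Then $(\chi y_1,\dots,\chi y_N,0,\dots)$ is a non-zero element of $\NN_p$. This proves (ii).

\emph{Step (d).} Suppose that $h\ne0$ vanishes outside $d^{-1}\{s_1,\dots,s_n\}$. For any $p$, the $pn$ equations $\sum_{j>m}(j-m)^{-s_l}a_j=0$, where $0\le m<p$ and $1\le l\le n$, have a non-zero finitely supported solution. Then $(a_jh)\in\NN_p$, so $p_*=\infty$.

Now let $\dim\HH=r$, and suppose that $(h_j)\in\NN_r$ is non-zero. Let $j_1<\dots<j_q$ be the indices $j$ for which $h_j$ is not in the span of $h_1,\dots,h_{j-1}$. Then $q\le r$ and $h_j=\sum_ia_{ij}h_{j_i}$. The coefficients satisfy the assumptions of Proposition~\ref{prp:det}, since coordinate functionals on a finite-dimensional space are bounded. For almost every $t$,
\[
\sum_{i=1}^qh_{j_i}(t)\sum_{j>m}a_{ij}(j-m)^{-d(t)}=0,\qquad 0\le m<q.
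\]
Hence $h_{j_1}(t)=0$ unless $\Delta(d(t))=0$. By Proposition~\ref{prp:det}, the non-zero function $h_{j_1}$ vanishes almost everywhere outside finitely many level sets of $d$. If $\HH$ has no such element, we conclude that $p_*\le r$.

Finally, let all level sets of $d$ be null. The case $r=1$ is already settled, so let $r\ge2$. Choose a non-zero $h_r\in L^2(\mu)$, and define
\[
h_{m+1}:=-\sum_{j=m+2}^r(j-m)^{-d}h_j,\qquad m=r-2,\dots,0.
\]
Let $\varepsilon_0:=\sum_{j=1}^r\xi_jh_j$ with independent standard normal $\xi_j$. Then $\HH$ is spanned by $h_1,\dots,h_r$, and $(h_1,\dots,h_r,0,\dots)\in\NN_{r-1}$. Thus $r\le p_*\le\dim\HH\le r$.
\end{proof}

\section{Spatially stationary innovations}\label{sec:stat}

We now ask how far into the past a single process reaches. Let $S$ be $[0,L]$ or $[0,\infty)$, let $\mu$ be a finite measure equivalent to Lebesgue measure on $S$, and let
\[
d(t)=d_0+bt,\qquad \E[\varepsilon_0(t)\varepsilon_0(t')]=\int_{\mathbb R}e^{\ii\lambda(t-t')}\nu(\dd\lambda),
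\]
where $d_0>1/2$, $b>0$ and $\nu$ is a finite symmetric measure. Then $\HH$ consists of the restrictions to $S$ of the real functions
\begin{equation}\label{eq:spec}
h(t)=\int_{\mathbb R}e^{\ii\lambda t}g(\lambda)\,\nu(\dd\lambda),\qquad g\in L^2(\nu),
\end{equation}
and $\|h\|_\HH$ is the least norm of a function $g$ that represents $h$ on $S$.

Let $f$ be the density of the absolutely continuous part of $\nu$. We call $\nu$ \emph{unimodal} if it is absolutely continuous and $f$ is even and non-increasing on $(0,\infty)$. For $a>0$, put
\[
\Lambda(a):=\int_{\mathbb R}e^{-\pi|\lambda|/a}\ln f(\lambda)\,\dd\lambda\in[-\infty,\infty).
\]
If $\Lambda(a)=-\infty$, then the same holds for every larger $a$.

\begin{prp}\label{prp:depth}
Suppose that $S=[0,\infty)$, or that $\nu$ has a finite exponential moment, or that $\nu$ is unimodal.
\begin{enumerate}[(i)]
\item For each $j\ge1$,
\[
\LL(\varepsilon_{1-j})\subset\LL(X_0)\quad\text{if and only if}\quad\Lambda\big(b\ln(1+1/j)\big)=-\infty.
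\]
In particular, $p_*=1$ if and only if $\Lambda(a)=-\infty$ for all $a>0$.
\item If $\nu$ is unimodal, then $p_*\in\{1,\infty\}$.
\end{enumerate}
\end{prp}

\begin{remark}
For the covariance $\sin(t-t')/(t-t')$, the process $X_0$ linearly determines all of $\varepsilon_0,\varepsilon_{-1},\dots$. For the covariance $\exp(-(t-t')^2)$ it determines none of them in full, although the innovations are analytic. For $f(\lambda)=\exp(-e^{c|\lambda|})$ with $c>0$, we have $\Lambda(a)=-\infty$ if and only if $a\ge\pi/c$. In this case $X_0$ linearly determines the
\[
\Big\lfloor\frac1{e^{\pi/(bc)}-1}\Big\rfloor
\]
most recent innovations and no others, however short the interval $S$ is.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prp:depth}]
The method is that of the Szeg\H o--Krein theorem of prediction theory (see Dym and McKean~\cite{dm}), with a strip in place of a half-plane.

An analytic function is of \emph{bounded type} if it is a quotient of bounded analytic functions. Such functions form a vector space that contains all analytic functions with non-negative real part. A non-zero function of bounded type in a strip has non-tangential limits almost everywhere, and the logarithm of their modulus is integrable for harmonic measure (see \cite[Chapter~2]{duren} and use a conformal map). In a vertical strip of width $a$, harmonic measure at the real point of the middle line has density $[2a\cosh(\pi y/a)]^{-1}$ on each side.

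The inclusion $\LL(\varepsilon_{1-j})\subset\LL(X_0)$ means that the $j$th component of every element of $\NN_1$ is zero. We prove in steps (a) and (b) that this holds when the integral diverges. In steps (c) and (d) we construct elements of $\NN_p$ when it converges.

\emph{Step (a).} Assume that $\Lambda(b\ln(1+1/j))=-\infty$, and let $(h_l)\in\NN_1$. Extend each $h_l$ to $\mathbb R$ by \eqref{eq:spec}, with $\sum_l\|g_l\|_{L^2(\nu)}^2<\infty$. The continuous function
\[
u(t):=\sum_{l\ge1}l^{-d_0-bt}h_l(t),\qquad t\ge0,
\]
vanishes on $S$. We claim that it vanishes on $[0,\infty)$. Only the case $S=[0,L]$ needs a proof. If $\nu$ has an exponential moment, then $u$ is analytic in a half-strip around $(0,\infty)$, and the claim follows.

Let $\nu$ be unimodal. Then $\liminf_{R\to\infty}R^{-1}\ln f(R)=-\infty$, since otherwise $\Lambda$ would be finite everywhere. Define $u_R$ in the same way as $u$, with every $g_l$ truncated to $[-R,R]$. Let $U$ and $U_R$ be the primitives of $u$ and $u_R$ that vanish at $0$. By Plancherel's theorem, truncation changes $h_l$ by at most $(2\pi f(R))^{1/2}\|g_l\|_{L^2(\nu)}$ in $L^2(\mathbb R)$. So, for fixed $T>L$,
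\[
|U-U_R|\le Cf(R)^{1/2}\quad\text{on }[0,T],
\]
and in particular $|U_R|\le Cf(R)^{1/2}$ on $[0,L]$.

Choose $\eta>0$ with $d_0-b\eta>1/2$. The function $U_R$ is analytic and bounded by $Ce^R$ in the rectangle $Q:=\{-\eta<\re t<T+1,\ |\im t|<1\}$. Let $\beta>0$ be the harmonic measure of $[0,L]$ at $T$ in $Q\setminus[0,L]$. The two-constants theorem gives
\[
|U(T)|\le Cf(R)^{1/2}+Cf(R)^{\beta/2}e^R,
\]
where $C$ does not depend on $R$. The right side tends to zero along a sequence of values of $R$. Hence $U(T)=0$ for all $T$, and the claim is proved.

\emph{Step (b).} Suppose that $h_j\ne0$. Let $n\le j$ be the least index for which $h_n$ is not identically zero on $\mathbb R$, and put $a:=b\ln(1+1/n)$. Then $\Lambda(a)=-\infty$. By step (a), for $t\ge0$,
\[
h_n(t)=-\sum_{l>n}(n/l)^{d_0}e^{-bt\ln(l/n)}h_l(t)=\int e^{tw}\kappa(\dd w),
\]
where $\kappa$ is a complex measure on $\{\re w\le-a\}$. It is finite because $\sum_ll^{-d_0}\|g_l\|_{L^2(\nu)}<\infty$. Define
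\begin{align*}
\Phi(z)&:=\int_0^\infty h_n(t)e^{-zt}\,\dd t=\int\frac{\kappa(\dd w)}{z-w},&&\re z>-a,\\
\Psi(z)&:=\int_{-\infty}^0h_n(t)e^{-zt}\,\dd t=\int\frac{g_n(\lambda)\,\nu(\dd\lambda)}{\ii\lambda-z},&&\re z<0.
\end{align*}
Both kernels have positive real part. Splitting each measure into four positive ones, we see that $\Phi+\Psi$ is of bounded type in the strip $-a<\re z<0$. It is not identically zero, because on the middle line it is the Fourier transform of the integrable function $h_n(t)e^{at/2}$.

For $\re z>0$, formula \eqref{eq:spec} also gives $\Phi(z)=\int(z-\ii\lambda)^{-1}g_n(\lambda)\,\nu(\dd\lambda)$. By Fatou's theorem, for almost every $y$,
\[
\Phi(x+\ii y)+\Psi(-x+\ii y)=\int\frac{2x}{x^2+(y-\lambda)^2}\,g_n(\lambda)\,\nu(\dd\lambda)\to2\pi g_n(y)f(y)\quad\text{as}\quad x\downarrow0.
\]
Since $\Phi$ is continuous across the imaginary axis, the boundary values of $\Phi+\Psi$ on that axis are $2\pi g_nf$. Therefore $\int e^{-\pi|y|/a}\ln|g_nf|\,\dd y>-\infty$. But
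\[
2\ln|g_nf|\le|g_n|^2f+\ln f,
\]
and $|g_n|^2f$ is integrable. This gives $\Lambda(a)>-\infty$, a contradiction. So $h_j=0$.

\emph{Step (c).} The next statement supplies the functions needed for the converse.

\begin{prp}\label{prp:phi}
If $\Lambda(a)>-\infty$, then there is a continuous function $\varphi$ with $\varphi(0)\ne0$ such that $t\mapsto e^{xt}\varphi(t)$ belongs to $\HH$ for $x=0$ and $x=a$. If $\nu$ is unimodal, this holds for all $x\in[0,a]$.
\end{prp}

\begin{proof}
The even function $v:=\max(-\ln f,0)$ is integrable for the harmonic measure of the strip $0<\re z<a$. Let $V\ge0$ be the Poisson integral with boundary values $v(\im z)$ on both sides. By symmetry, it has a conjugate function $\tilde V$ that vanishes on $(0,a)$. Put
\[
G(z):=\exp\big(z^2-2V(z)-2\ii\tilde V(z)\big).
\]
Then $G(\bar z)=\overline{G(z)}$ and $|G(x+\ii y)|\le e^{a^2-y^2}$. For $x=0$ and $x=a$, the boundary values satisfy
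\begin{equation}\label{eq:G}
|G(x+\ii y)|\le e^{a^2}f(y)\quad\text{for almost every }y.
\end{equation}
If $\nu$ is unimodal, then $v(y)$ is non-decreasing in $|y|$. For $0<x<a$, the function $y\mapsto V(x+\ii y)$ is the convolution of $v$ with an even probability density. Hence $V(x+\ii y)\ge v(y)/2$, and \eqref{eq:G} holds for all $x\in[0,a]$.

The function $\varphi_x(t):=\int G(x+\ii y)e^{-\ii yt}\,\dd y$ is real, continuous and not identically zero. Whenever \eqref{eq:G} holds, it has the form \eqref{eq:spec} with a bounded $g$, which we take to be zero on a Lebesgue null set carrying the singular part of $\nu$. By Cauchy's theorem and dominated convergence, $e^{-xt}\varphi_x(t)$ does not depend on $x\in[0,a]$. Choose $\tau$ with $\varphi_0(\tau)\ne0$, and put $\varphi(t):=\varphi_0(t+\tau)$. Then $e^{xt}\varphi(t)=e^{-x\tau}\varphi_x(t+\tau)$, and the class \eqref{eq:spec} is invariant under translation.
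\end{proof}

If $\Lambda(a)>-\infty$ for $a=b\ln(1+1/j)$, set
\[
h_j(t):=j^{d_0}\varphi(t),\qquad h_{j+1}(t):=-(j+1)^{d_0}e^{at}\varphi(t),
\]
and let the other components be zero. This is an element of $\NN_1$ with $h_j\ne0$. Together with Proposition~\ref{prp:equiv}, this completes the proof of (i).

\emph{Step (d).} Let $\nu$ be unimodal and $p_*>1$. By (i), $\Lambda(a)>-\infty$ for some $a$. Fix $p$, and choose an integer $N>p$ with
\[
bp\ln\frac{N+p}{N-p}\le a.
\]
Let $M_0(s),\dots,M_p(s)$ be the signed maximal minors of the matrix $\big((N+l-m)^{-s}\big)_{0\le m<p,\ 0\le l\le p}$, so that
\[
\sum_{l=0}^p(N+l-m)^{-s}M_l(s)=0,\qquad 0\le m<p.
\]
Each $M_l$ is a linear combination of functions $n^{-s}$ with $(N-p)^p\le n\le(N+p)^p$. Therefore
\[
h_{N+l}(t):=(N+p)^{p\,d(t)}M_l(d(t))\,\varphi(t),\qquad 0\le l\le p,
\]
is a linear combination of functions $e^{xt}\varphi(t)$ with $0\le x\le a$, and it lies in $\HH$ by Proposition~\ref{prp:phi}. It is non-zero, because $M_l$ has finitely many zeros in $[d_0,\infty)$ by Proposition~\ref{prp:det} applied to unit vectors. With the other components equal to zero, we obtain a non-zero element of $\NN_p$. Since $p$ was arbitrary, $p_*=\infty$.
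\end{proof}

\end{document}
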